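\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,tikz}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erg}{erg}

\begin{document}
\title{Failure of Strong Convergence of Relaxed ADMM for Total Variation Denoising in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxed and preconditioned alternating direction method of multipliers (ADMM) converges weakly in Hilbert spaces by a theorem of Sun \cite{Sun}. We show that this cannot be improved to strong convergence even for isotropic total variation denoising on a square, posed in $H^1$. Take any step size, any constant relaxation parameter in $(0,2)$, and scalar preconditioners or none. Then there is a continuous image for which the ROF model has a saddle point and the primal iterates started from zero have no norm convergent subsequence in $H^1$. For all such parameters, the same failure occurs on an open dense set of initial points, both for one fixed continuous image in the ROF model and for one fixed binary image in the $L^1$-TV model with regularization parameter at most $1/4$. The proof combines a partial gap estimate with a planar network of level lines that passes Dirichlet energy to ever smaller scales with summable losses.
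\end{abstract}

\section{Introduction}
Many regularized problems in imaging have the form
\begin{equation}\label{eq:problem}
\min_{u\in X,\,p\in Z}F(u)+G(p)\quad\text{subject to}\quad Au=p,
\end{equation}
where $X,Z$ are real Hilbert spaces, $A$ is bounded and linear, and $F,G$ are proper, convex and lower semicontinuous. The Lagrangian is $\mathcal L(u,p,\lambda)=F(u)+G(p)+\langle\lambda,Au-p\rangle$. With a step size $r>0$, the relaxation $\rho\in(0,2)$ of Eckstein and Bertsekas \cite{EB}, and self-adjoint preconditioners $N,M$ such that $P:=N-rA^*A\ge0$ and $Q:=M-rI\ge0$, ADMM reads
\begin{equation}\label{admm}\tag{rpFADMM}
\left\{\begin{aligned}
u^{k+1}&=(N+\partial F)^{-1}[A^*(rp^k-\lambda^k)+Pu^k],\\
p^{k+1}&=(M+\partial G)^{-1}[\lambda^k+r\rho Au^{k+1}+r(1-\rho)p^k+Qp^k],\\
\lambda^{k+1}&=\lambda^k+r(\rho Au^{k+1}+(1-\rho)p^k-p^{k+1}).
\end{aligned}\right.
\end{equation}
Suppose that $\mathcal L$ has a saddle point and that $rA^*A+\partial F$ is strongly monotone. Then the iterates, and the ergodic sequences such as $u^k_{\erg}=\frac1k\sum_{i=1}^ku^i$, converge weakly to a saddle point \cite[Theorems 2.2, 2.3 and 4.2]{Sun}; see also \cite{BS} for $\rho=1$.

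The main application in \cite{Sun} is total variation denoising, and we ask whether the convergence is strong for this application. Let $\Omega=(0,1)\times(-\frac12,\frac12)$, with coordinates $(x,y)$, and let $X=H^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\|p\|_1=\int_\Omega|p|$ with the Euclidean norm $|p|$. For an image $f$ and $\alpha>0$, the function space versions of the splittings used in \cite{Sun} for the ROF model \cite{ROF} and the $L^1$-TV model are
\begin{align}
&Z=L^2(\Omega)^2,\quad Au=\nabla u,\quad F(u)=\tfrac12\|u-f\|^2,\quad G(p)=\alpha\|p\|_1,\label{rof}\tag{ROF}\\
&Z=L^2(\Omega)^3,\quad Au=(u,\nabla u),\quad F=0,\quad G(p_0,p_1)=\|p_0-f\|_1+\alpha\|p_1\|_1.\label{l1}\tag{L1}
\end{align}
Both satisfy the strong monotonicity assumption. Throughout, $\rho$ is constant and the preconditioners are \emph{scalar}, meaning
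\begin{equation}\label{eq:scalar}
\langle Nu,v\rangle_X=\nu_0(u,v)+\nu_1(\nabla u,\nabla v),\qquad M=\nu_2I,\qquad \nu_1,\nu_2\ge r,
\end{equation}
with $\nu_0\ge0$ for \eqref{rof} and $\nu_0\ge r$ for \eqref{l1}. This includes classical and relaxed ADMM, where $P=0$ and $Q=0$.

Weak without strong convergence is known for subgradient flows \cite{Ba}, the proximal point method \cite{Gu}, alternating projections \cite{Hu} and FISTA \cite{BT}. Closest to ADMM is the example of B\`ui and Combettes \cite{BC} for Douglas--Rachford splitting. These examples design a convex function or cone for the purpose, so they do not decide the question for a prescribed model. Special structure can in fact force strong convergence, as it does for odd averaged maps \cite{BBR} and for iterative soft thresholding in sequence spaces \cite{DDD}. In \eqref{rof} and \eqref{l1} the operator and the regularizer are fixed, and only the image can be chosen. We know of no earlier counterexample for either model.

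Our contributions are as follows. First, for all $\alpha,r,\rho$ and all scalar preconditioners, we construct a continuous image such that \eqref{rof} has a saddle point, but neither $u^k$ nor $p^k$ has a norm convergent subsequence when the iteration starts from zero (Theorem~\ref{thm:zero}). Second, this failure can be generic. For one continuous image in \eqref{rof}, and for one binary image in \eqref{l1} with $\alpha\le1/4$, it occurs on an open dense set of initial points, whatever $r,\rho$ and the scalar preconditioners are. Moreover, a suitable perturbation of any initial point survives with almost its whole norm (Theorem~\ref{thm:generic}). Third, we give a criterion for such behavior that does not require computing the iterates (Theorem~\ref{thm:criterion}).

Several ideas are borrowed. Turning a vector through many small angles at little loss of norm is the principle behind the earlier counterexamples. Comparison with a test curve is in the spirit of Brezis and Ekeland \cite{BE}. Bounded vector fields as lower bounds for total variation belong to continuous max-flow duality \cite{Str}. Reconnecting coils from series to parallel to multiply a current is the principle of the XRAM generator in pulsed power engineering.

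Section~\ref{sec:gap} derives the criterion from the partial gap. Section~\ref{sec:net} constructs the images, and Section~\ref{sec:transfer} verifies the criterion for them. Section~\ref{sec:tv} proves the two theorems on TV denoising.

\section{Partial gap estimates and a criterion}\label{sec:gap}
Consider \eqref{rof} or \eqref{l1} with a saddle point $(u^*,p^*,\lambda^*)$. Constants $C$ depend only on $\alpha,r,\rho,\nu_0,\nu_1,\nu_2$. The convex functions
\[
F_0(w)=F(u^*+w)-F(u^*)+(\lambda^*,Aw),\qquad G_0(q)=G(p^*+q)-G(p^*)-(\lambda^*,q)
\]
are nonnegative. Their sum is the partial gap of \cite{Sun} at $(u^*+w,p^*+q)$. Put
\[
\Phi(s)=F_0(s)+G_0(As),\qquad \mD(w,q)=G_0(q)/\alpha+\|Aw-q\|,\qquad |s|_*=\|s\|+\|\nabla s\|_1.
\]
A hat denotes the difference from the saddle point. Let $d^k=Au^{k+1}-p^k$ and $z^k=\hat\lambda^k+r\hat p^k$, so that $z^{k+1}=z^k+r\rho d^k$. For $k\ge1$ and $s\in X$, define
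\begin{align*}
W_k(s)&=\tfrac1{2r\rho}\|z^k-rAs\|^2+\tfrac12\|\hat u^k-s\|_P^2+\tfrac12\|\hat p^{k-1}-As\|_Q^2,\\
\Lambda_k(s)&=\tfrac1\rho(z^k,As)+\langle P\hat u^k,s\rangle_X+(Q\hat p^{k-1},As).
\end{align*}
Note that $W_k(s)-W_k(0)+\Lambda_k(s)$ does not depend on $k$. We start with a version of the usual gap estimate.

\begin{lemma}\label{lem:gap}
For $k\ge1$ and $s\in X$,
\begin{multline}\label{eq:gap}
F_0(\hat u^{k+1})+G_0(\hat p^k)+r(1-\tfrac\rho2)\|d^k\|^2+\tfrac12\|u^{k+1}-u^k\|_P^2+\tfrac12\|p^k-p^{k-1}\|_Q^2\\
\le W_k(s)-W_{k+1}(s)+\Phi(s),
\end{multline}
and
\begin{equation}\label{eq:bound}
\|A(\hat u^{k+1}-s)\|^2\le C\bigl(1+W_k(s)+W_{k+1}(s)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The updates give
\[
-A^*(\hat\lambda^k+rd^k)-P(u^{k+1}-u^k)\in\partial F_0(\hat u^{k+1}),\qquad
\xi^k:=\hat\lambda^k-Q(p^k-p^{k-1})\in\partial G_0(\hat p^k).
\]
By the subgradient inequalities, $F_0(\hat u^{k+1})+G_0(\hat p^k)-\Phi(s)$ is at most
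\[
-(d^k,z^k-rAs)-r\|d^k\|^2-\langle P(u^{k+1}-u^k),\hat u^{k+1}-s\rangle_X-(Q(p^k-p^{k-1}),\hat p^k-As).
\]
Polarization yields \eqref{eq:gap}. In both models $|\xi^k|\le C$ almost everywhere. Hence \eqref{eq:bound} follows from $A\hat u^{k+1}=\hat p^k+(z^{k+1}-z^k)/(r\rho)$ and
\[
\nu_2(\hat p^k-As)=(z^k-rAs)+Q(\hat p^{k-1}-As)-\xi^k.\qedhere
\]
\end{proof}

Let $\Theta=1+W_1(0)$ and $\kappa=r/\rho+\nu_1+\nu_2-2r>0$. For an integer $T\ge2$, let $u_T$, $p_T$ and $\bar\Lambda_T$ be the means of $\hat u^{k+1}$, $\hat p^k$ and $\Lambda_k$ over $T\le k<2T$.

\begin{lemma}\label{lem:mean}
We have $d^k\to0$ and, uniformly in $s\in X$,
\begin{gather}
\|u_T\|_X+TF_0(u_T)+T\mD(u_T,p_T)\le C\Theta,\label{eq:m1}\\
|\bar\Lambda_T(s)-\kappa(\nabla u_T,\nabla s)|\le C\Theta(|s|_*+\|s\|_X/T),\label{eq:m2}\\
|\Lambda_k(s)-\kappa(\nabla\hat u^{k+1},\nabla s)|\le C\Theta|s|_*+o(1)\|s\|_X\quad(k\to\infty).\label{eq:m3}
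\end{gather}
\end{lemma}
\begin{proof}
For $s=0$, the left sides of \eqref{eq:gap} sum to at most $W_1(0)$, and $W_k(0)$ is nonincreasing. In \eqref{rof} we have $F_0=\frac12\|\cdot\|^2$. So in both models \eqref{eq:bound} gives $\|\hat u^{k+1}\|_X\le C\Theta$ for $k\ge1$. Convexity and $Au_T-p_T=(z^{2T}-z^T)/(r\rho T)$ give \eqref{eq:m1}. With $\kappa'=r/\rho+\nu_2-r$,
\begin{align*}
\Lambda_k(s)={}&\kappa'(A\hat u^{k+1},As)+\langle P\hat u^{k+1},s\rangle_X+\tfrac1\rho(\xi^k,As)\\
&+(\tfrac1\rho-1)(Q(p^k-p^{k-1}),As)-\kappa'(d^k,As)-\langle P(u^{k+1}-u^k),s\rangle_X.
\end{align*}
By \eqref{eq:scalar} and $|\xi^k|\le C$, the first line differs from $\kappa(\nabla\hat u^{k+1},\nabla s)$ by at most $C\Theta|s|_*$. The second line is $o(1)\|s\|_X$, and its sum over $k$ telescopes. This proves \eqref{eq:m2} and \eqref{eq:m3}.
\end{proof}

A \emph{relay} is a sequence $(s_j,T_j,\epsilon_j)_{j\ge1}$ with $\|s_j\|_X\le2$, integers $T_{j+1}\ge2T_j\ge4$, and $\sum\epsilon_j<\infty$, such that
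\begin{gather}
|s_j|_*+1/T_j\le\epsilon_j,\label{R1}\tag{R1}\\
T_j\,\Phi(s_j/\epsilon_j)\le1,\label{R2}\tag{R2}\\
(\nabla w,\nabla s_{j+1}-\nabla s_j)\ge-\epsilon_j\bigl(T_j\mD(w,q)+\|\nabla w\|\bigr)\quad\text{for all }w\in X,\ q\in Z.\label{R3}\tag{R3}
\end{gather}
These conditions involve neither the iterates nor the parameters of the algorithm. They imply $s_j\rightharpoonup0$.

\begin{theorem}\label{thm:criterion}
Given a relay, let $j(k)$ be the least $j$ with $k<2T_j$. For all $i\ge1$ and $1\le k_0\le T_i$,
\begin{equation}\label{eq:criterion}
\kappa\liminf_{k\to\infty}(\nabla u^{k+1},\nabla s_{j(k)})\ge\Lambda_{k_0}(s_i)-C\Theta\sum_{j\ge i}\epsilon_j.
\end{equation}
If the right side is positive, then neither $u^k$ nor $p^k$ has a norm convergent subsequence, and neither $u^k_{\erg}$ nor $p^k_{\erg}$ converges in norm.
\end{theorem}
\begin{proof}
Sum \eqref{eq:gap} with $s=s_j/\epsilon_j$, multiply by $\epsilon_j$ and use \eqref{R2}. This gives
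\begin{equation}\label{eq:hold}
\Lambda_{k'}(s_j)\ge\Lambda_k(s_j)-\epsilon_j(2+W_1(0)),\qquad1\le k\le k'\le2T_j.
\end{equation}
In particular, $\bar\Lambda_{T_i}(s_i)\ge\Lambda_{k_0}(s_i)-C\Theta\epsilon_i$. Next apply \eqref{R3} to $(u_{T_j},p_{T_j})$. By \eqref{eq:m1}, \eqref{eq:m2} and \eqref{R1},
\[
\bar\Lambda_{T_j}(s_{j+1})\ge\bar\Lambda_{T_j}(s_j)-C\Theta(\epsilon_j+\epsilon_{j+1}).
\]
By \eqref{eq:hold}, the same lower bound, with a larger $C$, holds for $\Lambda_k(s_{j+1})$ when $2T_j\le k<2T_{j+1}$. It therefore holds for $\bar\Lambda_{T_{j+1}}(s_{j+1})$. Induction, \eqref{eq:m3} and $s_j\rightharpoonup0$ prove \eqref{eq:criterion}.

Along a norm convergent subsequence of $u^{k+1}$, the pairing in \eqref{eq:criterion} would tend to zero. If $u^k_{\erg}$ converged in norm, then so would $u^*+u_T=2u^{2T}_{\erg}-u^T_{\erg}$, and the mean of the pairing over $T_j\le k<2T_j$ would tend to zero. The claims for $p^k$ follow in the same way because $d^k\to0$.
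\end{proof}

\section{Images built from a planar network}\label{sec:net}
The following picture only serves to explain our terminology. Regard the level lines of $u$ as a current flowing from left to right. A current $a$ in a channel of length $\ell$ and width $h$ has Dirichlet energy $a^2\ell/h$, like a coil of inductance $\ell/h$. A small extra cost for level lines, which we call a toll, acts like a switch that opens after a long time.

\subsection{The network}
Fix $\beta\ge1$ and an integer $n_0$ that is sufficiently large in terms of $\alpha$ and $\beta$. For $n\ge n_0$ write $m=n^2$ and put
\[
K_n=m^2+m,\qquad H_n=m^2(m^2+1)/2,\qquad g_n=2^{n^6},\qquad S_n=g_nH_n.
\]
Starting from $a_{n_0}=2^{-n_0^7}$ and $L_{n_0}=1/(S_{n_0}a_{n_0}^2)$, define $\pi_n$, $a_{n+1}$ and $L_{n+1}$ by
\begin{equation}\label{eq:rec}
\pi_n=g_nL_na_n/m,\qquad S_{n+1}a_{n+1}=\tfrac12K_n(m+3)a_n,\qquad L_{n+1}a_{n+1}=K_n\pi_n.
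\end{equation}
The energies $E_n=S_nL_na_n^2=mH_n\pi_na_n$ satisfy $E_{n_0}=1$ and
\[
\frac{E_{n+1}}{E_n}=\frac{(m+1)^2(m+3)}{m(m^2+1)}\in[1,e^{5/m}].
\]
Hence $E_n$ increases to a limit $E_\infty\le2$.

Let $\tau_n=a_n^{1/6}$, written $\tau$ when $n$ is understood. The notation $t\lesssim t'$ means $t\le2^{C_0n^6}t'$ with an absolute constant $C_0$. From $a_n/S_{n+1}\le a_{n+1}\le a_n/g_{n+1}$ we get
\begin{gather*}
2^{-n^7}\le\tau_n\le2^{-n^7/42},\qquad\tau_n\lesssim\tau_{n+1},\qquad\tau_n^{12}\lesssim1/L_n\lesssim\tau_n^{12},\\
L_{n+1}\ge2L_n,\qquad\tau_n^{-5}\le\pi_n\le\tau_n^{-6},\qquad\pi_n\le\pi_{n+1}.
\end{gather*}
Since $n_0$ is large, \emph{each fixed positive power of $\tau$ absorbs the factors hidden in $\lesssim$}. We use this repeatedly.

\medskip\noindent\textbf{Lanes and banks.}
Put $y_n=\tau_n^8$, $x_n=\frac12-2^{-n}$ and $\ell_n=2^{-n}/(8S_n)$. \emph{Bank} $n$ has the following nodes, for $1\le i\le S_n$:
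\begin{align*}
O_i^1&=(x_n+(2i-2)\ell_n,\ y_n),&O_i^2&=(x_n+(2i-1)\ell_n,\ y_n/2),\\
O_i^3&=(x_n+2i\ell_n,\ y_n/2),&O_i^4&=(x_n+(2i+1)\ell_n,\ y_{n+1}).
\end{align*}
Its edges are the segments $O_i^1O_i^2$ and $O_i^3O_i^4$, the \emph{coils} $O_i^2O_i^3$, and the \emph{links} $O_i^3O_{i+1}^2$ for $i<S_n$; see Figure~\ref{fig}. The bank lies over $[x_n,x_{n+1})$.

\emph{Lane} $n$ is the segment $[0,1]\times\{y_n\}$, divided into edges by the nodes of the banks and by nodes at $x=0,\frac14,\frac34,1$. Its first edge is its \emph{inlet}, and its last edge is its \emph{gate}. As an exception, lane $n_0$ stops at the last node $O_i^1$ of bank $n_0$ and has no gate. All edges are directed from left to right. A \emph{path} is a finite directed path from $x=0$ to $x=1$. Every edge lies on a path.

\begin{figure}[ht]\centering
\begin{tikzpicture}[x=1.1cm,y=0.9cm,>=stealth]
\draw[->](-1,2)--(8,2)node[right]{lane $n$};
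\draw[->](-1,0)--(8,0)node[right]{lane $n+1$};
\foreach\i in{0,2,4}{\draw[->](\i,2)--(\i+1,1);\draw[line width=2.5pt](\i+1,1)--(\i+2,1);\draw[->](\i+2,1)--(\i+3,0);}
\foreach\i in{2,4}{\draw[dashed](\i,1)--(\i+1,1);}
\end{tikzpicture}
\caption{A bank with three coils (thick) and two links (dashed). A current can use the coils in parallel or in series.}\label{fig}
\end{figure}

\noindent\textbf{Tolls.}
Divide the coils of bank $n$ into $H_n$ consecutive \emph{groups} of $g_n$ coils. Divide the groups, from left to right, into \emph{batches} $i=1,\dots,m^2$, where batch $i$ has $i$ groups. Let
\[
c_{n,i}=\tau_n^{13}8^{-ni}.
\]
A link that joins a group of batch $i$ to the next group has toll $c_e=c_{n,i}$. The gate of lane $n+1$ has toll $c_{n,1}$. All other tolls are zero. Note that $\tau_n^{13}\lesssim c_{n,K_n+1}$ and $c_{n+1,1}\le c_{n,K_n+1}$.

\medskip\noindent\textbf{Tubes.}
An edge $e$ is the graph of an affine function $Y_e$ over an interval of length $\ell_e$. Its \emph{tube} is the set $\{|y-Y_e(x)|\le h_e(x)\}$, and its \emph{core} is the part of the tube over the middle third of the interval. The coils of bank $n$ and the inlet of lane $n+1$ are given the inductance $L_e=L_n$. On these edges $h_e=\ell_e/(6L_e)$ over the middle third, and $h_e$ increases affinely to $Y_e/80$ at both ends. Their cores are called \emph{necks}. On all other edges $h_e=Y_e/80$.

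Since $y_{n+1}\le y_n/4$, the coordinates give the following separation property.
\begin{enumerate}
\item[(S)] If two different edges lie over the same $x$ at heights that differ by a factor less than $6/5$, then they share a node, and $x$ lies in the third of each edge adjacent to that node.
\end{enumerate}

Let $V=S_{n_0}a_{n_0}$ and $t_0=V^2/\beta^2$, so that $t_0\ge1/L_{n_0}$. Let $\Gamma$ be the union of all tubes and the strip $\Sigma=[0,1]\times[-t_0,0]$. It is a closed subset of $\{|y|\le1/8\}$. Denote by $D(x,y)$ the vertical distance to $\Gamma$. The tube along any path is bounded by two graphs of slope at most one, so $D\le\sqrt2\dist(\cdot,\Gamma)$.

\subsection{The images and their saddle points}
Every closed set in the plane has a regularized distance. This is a function that is smooth off the set, is comparable to the distance and has bounded gradient, all with absolute constants \cite[Chapter VI, Theorem 2]{St}. A small absolute multiple of its power $51/50$ gives a function $b_0$ with
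\[
\|b_0\|_{C^1(\bar\Omega)}\le\tfrac14,\qquad b_0=0\text{ on }\Gamma,\qquad b_0\ge c_0D^{51/50},
\]
where $c_0>0$ is absolute.

For each edge with a positive toll, choose a smooth bump $0\le b_e\le3c_e/\ell_e$ that equals $3c_e/\ell_e$ on the core. We take it supported in $\{|y/Y_e-1|\le1/20\}$ over the middle half of $e$, a rectangle that meets no other tube. For a toll $c_{n,i}$ we can arrange $\|b_e\|_{C^1}\lesssim\tau_n^5$. Therefore $b=b_0+\sum_eb_e$ is $C^1$, and $\|b\|_{C^1(\bar\Omega)}\le1/2$.

Choose a $C^1$ function $0\le\chi(y)\le1$ with $\chi=1$ for $|y|\le1/8$, $\chi(\pm\frac12)=0$ and $|\chi'|\le3$. Put $\varphi_0=\chi(1-b)$, so that $|\partial_y\varphi_0|\le4$. Let $[t]_0^1=\min(1,\max(0,t))$ and $R_t(y)=[1+y/t]_0^1$.

\medskip\noindent\textbf{The case \eqref{rof}.} Put $\varphi=\varphi_0$ and
\begin{equation}\label{eq:image}
u^*=VR_{t_0}+\sum_{n\ge n_0}4^na_nR_{1/L_n},\qquad\lambda^*=(0,\alpha\varphi),\qquad f=u^*-\alpha\partial_y\varphi.
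\end{equation}
Since $a_n\sqrt{L_n}\le\sqrt{2/S_n}$, the series converges uniformly and in $X$, and its sum tends to zero in both norms as $n_0\to\infty$. Thus $f$ is continuous, $|f|\le1+4\alpha$ and $\|u^*\|_X\le\beta+1$.

We have $|\varphi|\le1$, and $\varphi=1$ on $\Sigma$, which contains the support of $\nabla u^*$. Hence $\lambda^*\in\partial G(\nabla u^*)$. Integration by parts in $y$ gives $(u^*-f,v)+(\lambda^*,\nabla v)=0$ for all $v\in X$. So $(u^*,\nabla u^*,\lambda^*)$ is a saddle point.

\medskip\noindent\textbf{The case \eqref{l1}, with $\alpha\le1/4$.} Choose a closed set $\mathcal S\subset[-\frac12,\frac12]$ that contains $\pm\frac12$, accumulates only at $0$, and satisfies $\dist(y,\mathcal S)\le\alpha y^2/2$. Put
\[
\varphi(x,y)=\max_{\eta\in\mathcal S}\bigl(\varphi_0(x,\eta)-|y-\eta|/\alpha\bigr).
\]
As $|\partial_y\varphi_0|\le1/\alpha$, we have $\varphi=\varphi_0$ for $y\in\mathcal S$, and $\varphi_0-y^2\le\varphi\le\varphi_0$ everywhere. Between neighboring points of $\mathcal S$, the function $\varphi(x,\cdot)$ is the maximum of two affine functions with slopes $\pm1/\alpha$. So $f=-\alpha\partial_y\varphi$ takes only the values $\pm1$, almost everywhere. The same integration by parts shows that $u^*=0$, $p^*=0$, $\lambda^*=(-f,(0,\alpha\varphi))$ is a saddle point.

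\medskip
For a vector field $v=(v_1,v_2)$, let $\Psi(v)=\int_\Omega(|v|-\varphi v_2)$. This functional is nonnegative and sublinear. In \eqref{rof}, $G_0(q)=\alpha\Psi(\nabla u^*+q)$. In \eqref{l1}, $G_0(q_0,q_1)\ge\alpha\Psi(q_1)$, with equality if $|q_0|\le1$.

\subsection{Paths and potentials}
The next two lemmas hold in both cases. For a path $\gamma$, join the functions $Y_e,h_e$ of its edges into continuous functions $Y,h$ on $[0,1]$, and put
\[
s_\gamma(x,y)=\Bigl[\frac12+\frac{y-Y(x)}{2h(x)}\Bigr]_0^1.
\]
On the neck of an edge $e\in\gamma$ we have $\nabla s_\gamma=(0,3L_e/\ell_e)$, and the integral of $|\nabla s_\gamma|^2$ over this neck is $L_e$.

\begin{lemma}\label{lem:path}
If $\gamma$ stays at heights in $[y_{n+2},y_n]$, then
\[
\|\nabla s_\gamma\|_1\le2,\qquad\Psi(\nabla s_\gamma)\le\tau^{15}+\frac32\sum_{e\in\gamma}c_e,\qquad\int_{\Omega\setminus\mathrm{necks}}|\nabla s_\gamma|^2\le\tau^{-9}.
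\]
\end{lemma}
\begin{proof}
In the tube, $\partial_ys_\gamma=1/(2h)$ and $|\partial_xs_\gamma|\le(|Y'|+|h'|)\partial_ys_\gamma$, where $|Y'|+|h'|\lesssim\tau^8$. This gives the first bound, and also $\int(|\nabla s_\gamma|-\partial_ys_\gamma)\lesssim\tau^{16}$. In the tube we further have $1-\varphi\le4y_n^2+\sum_{e\in\gamma}b_e$. Since $\int b_e\partial_ys_\gamma\le\frac32c_e$, the second bound follows.

The last integral is at most $\int dx/h$, taken off the necks. If $h$ grows affinely from $h_1$ to $h_2\ge2h_1$ on an interval, the mean of $1/h$ there is at most $2\log(h_2/h_1)/h_2$. So the integral is $\lesssim\tau^{-8}\log(1/\tau)\lesssim\tau^{-8}$.
\end{proof}

Call a field $\zeta=(\zeta_1,\zeta_2)$ \emph{admissible} if $\zeta=0$ on $\Sigma$ and, almost everywhere, $|\zeta|\le1/4$ and $\zeta_2+\zeta_1^2\le b$. Since $-1/4\le\varphi\le1-b$, such a field satisfies $-1/2\le\varphi+\zeta_2\le1-\zeta_1^2$. Hence $|\zeta+(0,\varphi)|\le1$, and so $(v,\zeta)\le\Psi(v)$ for all $v$. As $(\nabla u^*,\zeta)=0$, we obtain
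\begin{equation}\label{eq:adm}
(\nabla w,\zeta)\le\mD(w,q)\qquad\text{for all }w\in X,\ q\in Z.
\end{equation}
For a function $\psi$ on the nodes, let $\psi[e]$ be its value at the right end of $e$ minus its value at the left end.

\begin{lemma}\label{lem:pot}
Let $\tau=\tau_n$, $\tau^{-5}\le\pi\le\tau^{-6}$ and $\theta\ge\pi\tau^{-13}$. Let $\psi$ be a function on the nodes with $|\psi|\le\pi$ that vanishes at $x=0$, at $x=1$, and at heights outside $[y_{n+2},y_n]$. Let $\mu$ be a measurable function with $|\mu|\le\tau^{-7}$ that vanishes off the cores. Suppose that
\begin{equation}\label{eq:pot}
\psi[e]\le\tfrac13\ell_e\,\mu+\theta c_e\quad\text{on the core of every edge }e.
\end{equation}
Then $(\partial_yw,\mu)\ge-\theta\mD(w,q)-4^{-n}\|\nabla w\|$ for all $w\in X$ and $q\in Z$.
\end{lemma}
\begin{proof}
Extend $\psi$ along each edge to a continuous function $\psi_e(x)$ that is constant on the outer thirds and affine on the middle third. By (S), the rule $\tilde\psi(x,y)=\psi_e(x)$ for $|y/Y_e(x)-1|\le1/20$ is consistent. Let $\omega(x,y)$ be the infimum of $|y/Y(x)-1|$ over all paths, and define
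\[
\bar\psi=[2-40\omega]_0^1\,\tilde\psi,\qquad\sigma=(-\partial_y\bar\psi,\partial_x\bar\psi),
\]
with $\bar\psi=0$ where $\omega\ge1/20$. The function $\bar\psi$ is Lipschitz with compact support in $\Omega$. Hence $(\nabla w,\sigma)=0$.

On the support of $\bar\psi$ we have $\tau^8\lesssim y\lesssim\tau^8$. The edges that come within a factor two of these heights have $1/\ell_e\lesssim1$ and slopes $\lesssim\tau^8$, and a bounded number of them lie over each $x$. Therefore $|\sigma_2|\lesssim\pi$ and $|\sigma_1|\lesssim\pi\tau^{-8}$. Moreover, $\sigma_1=0$ where $\omega<1/40$, while $D\ge y/82$ where $\omega\ge1/40$.

Let $B$ be the part of the support where $0<D<\tau^{25/2}$. Its area is $\lesssim\tau^{25/2}$, and $\sigma_1=0$ on it. So $\|\sigma1_B\|\lesssim\tau^{1/4}$, which gives $\|\sigma1_B\|\le4^{-n}$.

We claim that $\zeta=\theta^{-1}\bigl(\sigma1_{\Omega\setminus B}-(0,\mu)\bigr)$ is admissible. It vanishes on $\Sigma$ and on $B$, and $|\zeta|\le1/4$. It remains to check $\zeta_2+\zeta_1^2\le b$ on the tubes and on the rest of the support of $\bar\psi$.
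\begin{itemize}
\item On the tubes $\zeta_1=0$, and off the cores also $\zeta_2=0$. On the core of $e$, \eqref{eq:pot} gives $\zeta_2\le3c_e/\ell_e\le b$.
\item Where $D\ge\tau^{25/2}$ and $\omega<1/40$, we have $\zeta_1=0$ and $|\zeta_2|\lesssim\tau^{13}$, whereas $b\ge c_0\tau^{51/4}$.
\item Where $\omega\ge1/40$, we have $|\zeta_2|+\zeta_1^2\lesssim\tau^{10}$, whereas $b\ge\tau^9$.
\end{itemize}
The lemma now follows from \eqref{eq:adm} and $(0,\mu)=\sigma-\theta\zeta-\sigma1_B$.
\end{proof}

\section{Transfer of energy between the banks}\label{sec:transfer}
We now discharge bank $n$ into bank $n+1$ in $K_n$ steps.

\begin{theorem}\label{thm:relay}
Each of the two problems of Section~\ref{sec:net} has a relay indexed by the pairs $(n,j)$, $n\ge n_0$, $1\le j\le K_n$, in lexicographic order, with
\[
\epsilon_{n,j}=2^{-n},\qquad T_{n,j}=\lceil2^n\pi_n/c_{n,j}\rceil.
\]
Moreover, $\|\nabla s_{n,1}\|^2\to E_\infty$ and $\max_j\|\nabla s_{n,j}\|^2\to E_\infty$ as $n\to\infty$.
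\end{theorem}
\begin{proof}
\emph{The flows.} In state $(n,j)$, each coil in batch $i$ of bank $n$ is to carry the current $a_n[1-(j-i)/m]_0^1$. We route these currents as follows.

For each group in a batch $i\le j$, send its current from the left end of lane $n$, through the coils of that group in series, and down to lane $n+1$. If $j<m^2$, send one more current $a_n$ in the same way, through all coils of the batches $i>j$ in series. Since $\sum_{l=0}^{m-1}(1-l/m)=(m+1)/2$, the total that reaches lane $n+1$ is at most
\[
\tfrac12j(m+1)a_n+a_n\le V_{n,j}:=\tfrac12j(m+3)a_n\le n^6a_n.
\]
Supply the difference to $V_{n,j}$ through the inlet of lane $n+1$. Then distribute $V_{n,j}$ equally over the coils of bank $n+1$ in parallel, and let it leave along lane $n+2$. By \eqref{eq:rec}, each of these coils carries
\[
ja_{n+1}/K_n=j\pi_n/L_{n+1}.
\]
In state $(n,K_n)$, bank $n$ is empty and each coil of bank $n+1$ carries $a_{n+1}$, as it does in state $(n+1,1)$.

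Decompose the flow into paths $\gamma$ with weights $t_\gamma\ge0$, so that $\sum t_\gamma=V_{n,j}$. Define
\[
s_{n,j}=\sum_\gamma t_\gamma s_\gamma-V_{n,j}R_{1/L_n}\ \text{ for \eqref{rof}},\qquad s_{n,j}=\sum_\gamma t_\gamma s_\gamma\ \text{ for \eqref{l1}}.
\]

\emph{Norms and \eqref{R1}.} Let $\mu_{n,j}$ equal $3L_e/\ell_e$ times the current of $e$ on the neck of each coil $e$, and zero elsewhere. Each path used has at most one inlet neck, of inductance at most $L_n$. Also $\|\nabla R_{1/L_n}\|^2=L_n$. So Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:stray}
\|\nabla s_{n,j}-(0,\mu_{n,j})\|\le n^6a_n\bigl(\tau^{-9/2}+2\sqrt{L_n}\bigr)\le4^{-n}.
\end{equation}
The batches $i\le j-m$ are empty, and they make up a fraction at least $(j-m)_+^2/K_n^2$ of bank $n$. Hence
\[
\|\mu_{n,j}\|^2\le E_n\Bigl(1-\frac{(j-m)_+^2}{K_n^2}\Bigr)+E_{n+1}\frac{j^2}{K_n^2}\le E_{n+1}\Bigl(1+\frac2m\Bigr),\qquad\|\mu_{n,1}\|^2\ge E_n.
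\]
We also have $|s_{n,j}|_*\le4V_{n,j}$ and $T_{n,j}\ge\tau^{-18}$. These bounds prove the two limits, the bound $\|s_{n,j}\|_X\le2$, and \eqref{R1}. Each $T_{n,j}$ is at least twice its predecessor, and $\sum_nK_n2^{-n}<\infty$.

\emph{Condition \eqref{R2}.} The tolled edges used in state $(n,j)$ are links following groups in the batches $i>j$, and the gate of lane $n+2$. There are at most $H_n$ of them, and each toll is at most $c_{n,j+1}$.

In \eqref{rof}, the function $u^*-2^nV_{n,j}R_{1/L_n}$ is nondecreasing in $y$ and varies only on $\Sigma$, so $\Psi$ vanishes on its gradient. Further, $|s_{n,j}|\le V_{n,j}$, and $s_{n,j}$ vanishes outside $-1/L_n\le y\le2y_n$. Thus $F_0(2^ns_{n,j})\lesssim\tau^{20}$. In \eqref{l1}, $F_0=0$ and $|2^ns_{n,j}|\le1$. In both cases, sublinearity of $\Psi$ and Lemma~\ref{lem:path} yield
\[
\Phi(2^ns_{n,j})\le\tau^{39/2}+\alpha2^nV_{n,j}\bigl(\tau^{15}+\tfrac32H_nc_{n,j+1}\bigr)\le(1+\alpha)n^{15}2^na_nc_{n,j+1},
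\]
where we used $\tau^{19}\lesssim a_nc_{n,j+1}$. Since $\pi_na_n\le1$ and $c_{n,j+1}=8^{-n}c_{n,j}$,
\[
T_{n,j}\Phi(2^ns_{n,j})\le2(1+\alpha)n^{15}2^{-n}\le1.
\]

\emph{Condition \eqref{R3}.} Let $\mu$ be the change of $\mu_{n,j}$ from state $(n,j)$ to the next state. Then $|\mu|\le\tau^{-7}$. We apply Lemma~\ref{lem:pot} with $\pi=\pi_n$ and $\theta=\pi_n/c_{n,j}\le2^{-n}T_{n,j}$. By \eqref{eq:stray} and $3\cdot4^{-n}\le2^{-n}$, it suffices to find a potential $\psi$ satisfying \eqref{eq:pot}.

If $j=K_n$, the only change is that bank $n+2$ receives current. So $\mu\ge0$, and $\psi=0$ works.

Let $j<K_n$. Call a group of bank $n$ active if its batch $i$ satisfies $j-m<i\le j$. By \eqref{eq:rec}, $\frac13\ell_e\mu$ equals $-\pi/g_n$ on the necks of active groups, $\pi$ on the necks of bank $n+1$, and zero elsewhere. Define $\psi$ as follows.
\begin{itemize}
\item At the left and right ends of the $l$-th coil of an active group, $\psi$ equals $-(l-1)\pi/g_n$ and $-l\pi/g_n$, respectively.
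\item At the nodes of lane $n+1$ with $0<x<1$, and at the left ends of the coils of bank $n+1$, $\psi=-\pi$.
\item At all other nodes $\psi=0$.
\end{itemize}
Then \eqref{eq:pot} holds with equality on every coil. Among the other edges, $\psi$ increases only along the links following active groups and along the gate of lane $n+1$. There the increase is $\pi=\theta c_{n,j}\le\theta c_e$. This proves \eqref{eq:pot}.
\end{proof}

\section{TV denoising}\label{sec:tv}
We say that \eqref{admm} \emph{converges only weakly} if it converges weakly to a saddle point, neither $u^k$ nor $p^k$ has a norm convergent subsequence, and neither $u^k_{\erg}$ nor $p^k_{\erg}$ converges in norm. The norms are those of $X=H^1(\Omega)$ and $Z$. For our images, weak convergence holds by the result of \cite{Sun} quoted in the introduction.

\begin{theorem}\label{thm:generic}
Consider \eqref{rof} with $\alpha>0$, or \eqref{l1} with $0<\alpha\le1/4$. There is an image $f$, continuous on $\bar\Omega$ in the first case and with values in $\{-1,1\}$ in the second, such that a saddle point exists and the following hold for all $r>0$, $\rho\in(0,2)$ and all preconditioners \eqref{eq:scalar}.
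\begin{enumerate}
\item The initial points from which \eqref{admm} converges only weakly contain an open dense subset of $X\times Z\times Z$.
\item For every $(u^0,p^0,\lambda^0)$ and all $t,\varepsilon>0$, there is $v\in X$ with $\|v\|_X=t$ such that the iterates started from $(u^0+v,p^0+Av,\lambda^0)$, with weak limit $u^\infty$, satisfy
\[
\liminf_{k\to\infty}\|u^k-u^\infty\|_X\ge(1-\varepsilon)t.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take the image of Section~\ref{sec:net} with $\beta=1$. For $k_0=1$ and fixed $i$, the right side of \eqref{eq:criterion} depends continuously on the initial point. So the set $\mathcal U$ of initial points at which it is positive for some $i$ is open. By Theorem~\ref{thm:criterion}, the iteration converges only weakly from every point of $\mathcal U$.

Fix $(u^0,p^0,\lambda^0)$ and $t$. Let $s=s_{n,1}$ and $v=ts/\|s\|_X$, and start from the perturbed point. We let $n\to\infty$, noting that $u^1$ and $\Theta$ stay bounded. The first update of $u$ gives
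\[
r(d^0,As)+\langle P(u^1-u^0-v),s\rangle_X=-(\lambda^0,As)-\langle F'(u^1),s\rangle_X.
\]
The right side tends to zero, because $s\rightharpoonup0$ and $\|s\|\to0$. Insert this into the definition of $\Lambda_1(s)$. The terms that pair $s$ with a fixed vector also tend to zero, so
\[
\Lambda_1(s)=\tfrac r\rho(Av,As)+\langle Pv,s\rangle_X+(QAv,As)+o(1)=\kappa t\sqrt{E_\infty}+o(1).
\]
Thus, for $i=(n,1)$, the right side of \eqref{eq:criterion} tends to $\kappa t\sqrt{E_\infty}$. The perturbed point therefore lies in $\mathcal U$ for large $n$. As $t$ is arbitrary, $\mathcal U$ is dense.

In \eqref{eq:criterion} we may replace $u^{k+1}$ by $u^{k+1}-u^\infty$. The second claim then follows from the Cauchy--Schwarz inequality and $\limsup_k\|\nabla s_{j(k)}\|\le\sqrt{E_\infty}$.
\end{proof}

We turn to the usual initialization. The idea is that the steep part $VR_{t_0}$ of the solution forms slowly, and meanwhile the data term drives the missing level lines through the first bank.

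\begin{theorem}\label{thm:zero}
Let $\alpha,r>0$, $\rho\in(0,2)$, and let the preconditioners satisfy \eqref{eq:scalar}. There is $f\in C(\bar\Omega)$, depending on these parameters and with $|f|\le1+4\alpha$, such that \eqref{rof} has a saddle point and \eqref{admm}, started from $u^0=0$, $p^0=0$, $\lambda^0=0$, converges only weakly. With the minimizer $u^*$,
\[
\liminf_{k\to\infty}\|\nabla u^k-\nabla u^*\|\ge\tfrac12.
\]
\end{theorem}
\begin{proof}
Take the image \eqref{eq:image}. We choose first $\beta$ and then $n=n_0$ large. Constants $C$ depend on neither, and $o(1)$ refers to $n\to\infty$ with $\beta$ fixed. Put
\[
\pi=1/V=L_na_n,\qquad\theta=\pi\tau^{-13},\qquad T=\lceil8^n\theta\rceil=\lceil\pi/c_{n,1}\rceil.
\]
Then $\tau^{-5}\le\pi\le\tau^{-6}$ and $2T\le T_{n,1}$. Since $f$ is bounded, the first iterate is bounded by $C$. Hence $\Theta\le C\beta^2$. For $w=u_T$ and $q=p_T$, estimate \eqref{eq:m1} and $\pi^2/T\le\tau^7$ give
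\begin{equation}\label{eq:small}
\|\nabla w\|\le C\beta^2,\qquad\theta\mD(w,q)=o(1),\qquad\pi\|w\|=o(1).
\end{equation}

\emph{Step 1: a bound independent of $\beta$.} Let $\gamma_i$ be the path along lane $n$, through the $i$-th coil of bank $n$, and out along lane $n+1$. Put
\[
s_0=a_n\sum_{i=1}^{S_n}s_{\gamma_i}-VR_{t_0}.
\]
These paths contain no inlet neck. So Lemma~\ref{lem:path}, $E_n=1$ and \eqref{eq:image} give $\|u^*+s_0\|_X\le2$. Consequently $W_1(s_0)\le C$. As in the proof of \eqref{R2},
\[
\Phi(s_0)\le\tfrac12V^2(2y_n+t_0)+\alpha V\bigl(\tau^{15}+\tfrac32c_{n,1}\bigr)\le CVc_{n,1}\le C/T.
\]
By \eqref{eq:gap}, $W_k(s_0)\le C$ for $1\le k\le2T$. By \eqref{eq:bound}, the mean $\bar u=u^*+w$ then satisfies $\|\nabla\bar u\|\le C$.

\emph{Step 2: the current enters lane $n$.} Let $\mC=[\frac1{12},\frac16]\times(-\frac12,\frac12)$, the column containing the cores of all inlets, and let $\mu_0=12\pi\chi1_{\mC}$. Then $(\partial_yu^*,\mu_0)\ge\pi V=1$. Integration by parts gives $|(\partial_yw,\mu_0)|\le C\pi\|w\|$. Thus
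\[
(\partial_y\bar u,\mu_0)\ge1-o(1).
\]
Split $\mC$ into the core $\mC_1$ of the inlet of lane $n$, the set $\mC_2$ where $D\ge\tau^{25/2}$, and the rest $\mC_3$. On $\mC_1\cup\mC_2$ we have $\nabla\bar u=\nabla w$.

On $\mC_2$ we have $\mu_0/\theta\le12\tau^{13}\le b$, so the field $(0,\mu_01_{\mC_2}/\theta)$ is admissible. By \eqref{eq:adm} and \eqref{eq:small}, $\mC_2$ contributes at most $o(1)$.

A vertical section of $\mC_3$ is covered by three sets. The first is the section of $\Sigma$, of length $t_0$. The second consists of the inlet necks, of total length $\sum_{i\ge n}1/(12L_i)\le V^2/S_n$. The third is $\{0<D<\tau^{25/2}\}$. Its length is $\lesssim\tau^{25/2}$, because only $O(\log(1/\tau))$ lanes lie above height $\tau^{25/2}$. The last two lengths are $o(t_0)$, so $\mC_3$ has area at most $t_0$. By Step 1, it contributes at most $12\pi\sqrt{t_0}\,\|\nabla\bar u\|\le C/\beta$. Therefore
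\[
(\partial_yw,12\pi1_{\mC_1})\ge1-C/\beta-o(1).
\]

\emph{Step 3: the current charges bank $n$.} Let $\mu^*$ equal $3\pi/\ell_n$ on the necks of the coils of bank $n$, and zero elsewhere. Let $\psi=-\pi$ at the nodes of lane $n$ with $x>0$ and at the left ends of these coils, and let $\psi=0$ at all other nodes. Since lane $n$ has no gate, Lemma~\ref{lem:pot} applies with $\mu=\mu^*-12\pi1_{\mC_1}$. Together with \eqref{eq:small} and Step 2, it gives
\[
(\partial_yw,\mu^*)\ge1-C/\beta-o(1).
\]
Now $\|\mu_{n,1}-\mu^*\|=\sqrt{E_{n+1}}/K_n=o(1)$. By \eqref{eq:stray} and \eqref{eq:m2}, some $k_0\in[T,2T)$ therefore satisfies
\[
\Lambda_{k_0}(s_{n,1})\ge\kappa\bigl(1-C/\beta-o(1)\bigr).
\]
Also $\Theta\sum_{i\ge n}K_i2^{-i}=o(1)$. So for suitable $\beta$ and $n$, the right side of \eqref{eq:criterion} is at least $3\kappa/4$. The claims follow from Theorem~\ref{thm:criterion} and $\limsup_k\|\nabla s_{j(k)}\|\le\sqrt2$.
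\end{proof}

\begin{remark}
Compactness is lost by concentration. By interpolation between $L^1$ and $L^2$, the gradients of a relay tend to zero in $L^{l'}$ for every $1\le l'<2$. Whenever the right side of \eqref{eq:criterion} is positive, H\"older's inequality therefore gives $\|\nabla u^k\|_{L^l}\to\infty$ for every $l>2$. In \eqref{rof} one still has $u^k\to u^*$ in $L^2$, by \eqref{eq:gap}.
\end{remark}

\section{Conclusions}
The weak convergence theorems of \cite{Sun} cannot be strengthened to norm convergence, for the iterates or for their ergodic means, even for ROF denoising of a continuous image on a square with zero initialization. No step size, constant relaxation or scalar preconditioner restores norm convergence for all images. For $L^1$-TV denoising with $\alpha\le1/4$, norm convergence fails for a suitable binary image and generic initial points. Our results concern the primal sequences $u^k$ and $p^k$. They leave open the strong convergence of the multipliers, as well as the cases of smooth images, general preconditioners and the TGV model.

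\begin{thebibliography}{99}\small
\bibitem{Ba} J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978), 369--376.
\bibitem{BBR} J.-B. Baillon, R. E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1--9.
\bibitem{BT} H. H. Bauschke, T. T. Tung, FISTA converges only weakly, arXiv:2612.10287, 2026.
\bibitem{BS} K. Bredies, H. Sun, A proximal point analysis of the preconditioned alternating direction method of multipliers, J. Optim. Theory Appl. 173 (2017), 878--907.
\bibitem{BE} H. Brezis, I. Ekeland, Un principe variationnel associ\'e \`a certaines \'equations paraboliques. Le cas ind\'ependant du temps, C. R. Acad. Sci. Paris S\'er. A 282 (1976), 971--974.
\bibitem{BC} M. N. B\`ui, P. L. Combettes, The Douglas--Rachford algorithm converges only weakly, SIAM J. Control Optim. 58 (2020), 1118--1120.
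\bibitem{DDD} I. Daubechies, M. Defrise, C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, Comm. Pure Appl. Math. 57 (2004), 1413--1457.
\bibitem{EB} J. Eckstein, D. P. Bertsekas, On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992), 293--318.
\bibitem{Gu} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403--419.
\bibitem{Hu} H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35--61.
\bibitem{ROF} L. I. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D 60 (1992), 259--268.
\bibitem{St} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.
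\bibitem{Str} G. Strang, Maximal flow through a domain, Math. Program. 26 (1983), 123--143.
\bibitem{Sun} H. Sun, Analysis of fully preconditioned ADMM with relaxation in Hilbert spaces with applications to imaging, arXiv:1611.04801.
\end{thebibliography}
\end{document}
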